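# On the Price of Decomposition in Mean-Risk Stochastic Integer Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The semideviation and the central deviation couple the scenarios of a two-stage stochastic integer program. We determine how far this coupling can be removed, for every weakly continuous functional of the distribution of bounded costs. Such a functional has arbitrarily accurate scenario-decomposable formulations of width sublinear in the number of scenarios if and only if it is concave in the distribution. Width measures the added first-stage variables in finite, mixed-binary linear, or mixed-integer convex formulations. The functional can be minimized to any fixed accuracy by subexponentially many calls to a solver for separable objectives if and only if it is quasiconcave in the distribution.

For the mean-semideviation model with weight $0<\alpha\le 1$ and nonnegative costs, the approximation thresholds in the two settings are exactly $1+\theta$ and $1/(1-\theta^2)$, where $\theta=(\sqrt{1+\alpha}-1)/(\sqrt{1+\alpha}+1)$. Beating the second factor is NP-hard on a family of programs for which every separable objective can be minimized in polynomial time.

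**Key Words.** Stochastic integer programming, mean-risk models, decomposition, lower bounds.

**AMS subject classifications.** 90C15, 90C11, 90C60.

## 1 Introduction

Consider the mean-risk model

$$\min\{\rho(f(x,z)) : x\in X\},\qquad f(x,z):=c^\top x+\Phi(z-Tx), \tag{1}$$

with the mixed-integer value function

$$\Phi(h):=\min\{q^\top y+q'^\top y' : Wy+W'y'=h,\ y,y'\ge 0,\ y \text{ integer}\}. \tag{2}$$

The set $X$ is a polyhedron with integer requirements on some components, and $\Phi$ is assumed finite. The random vector $z$ takes the values $z_1,\dots,z_J$ with probabilities $\pi_1,\dots,\pi_J$. The functional $\rho$ depends on a random cost $Z$ only through its distribution.

Märkert and Schultz [14] investigated three such functionals. The *expected-excess model* minimizes $\mathbb EZ+\alpha\,\mathbb E(Z-\eta)_+$ for a target $\eta$ and a weight $\alpha\ge0$. The *semideviation model* minimizes

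$$\rho_\alpha(Z):=\mathbb EZ+\alpha\,\mathbb E(Z-\mathbb EZ)_+,\qquad 0<\alpha\le1. \tag{3}$$

The *central-deviation model* minimizes $\mathbb EZ+\alpha\,\mathbb E|Z-\mathbb EZ|$ with $\alpha\le\frac12$. This equals $\rho_{2\alpha}(Z)$ and needs no separate treatment.

All three have mixed-integer linear equivalents. Only the first of these equivalents is block-angular, as required by dual decomposition [2] and by recent parameterized algorithms [8, 12]. In [14] this obstacle is met by bounding (3) from below with an expected-excess objective. Other risk measures become block-angular once first-stage variables are added [7, 20]. Two questions arise. Can a better formulation remove the coupling in (3), at least approximately? If not, can one make do with a sequence of decomposable models?

To make this precise, let $v=(v_1,\dots,v_J)$ be the vector of scenario costs $v_j=f(x,z_j)$. A function $u(v)=\sum_j u_j(v_j)$, with each $u_j$ taking values in $\mathbb R\cup\{+\infty\}$, is called *separable*. Its minimization over $x\in X$ is a *separable model*. A *decomposable formulation* is a representation

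$$G(v)=\inf\Big\{\sum_{j=1}^J g_j(t,v_j) : t\in\mathcal T\Big\} \tag{4}$$

with *blocks* $g_j$ taking values in $\mathbb R\cup\{+\infty\}$. Minimizing $G$ over $X$ is a two-stage program with first stage $(x,t)$. The blocks may differ from each other and may depend on $J$. Costs and constraints involving only the *linking variables* $t$ are placed in the blocks.

Some limit on $t$ is needed, since $t$ could be a copy of $v$. We admit three types of formulation, each with a *width* $w$.

**(F1)** (finite) The set $\mathcal T$ is finite and the blocks are arbitrary. Here $w:=\ln|\mathcal T|$.

**(F2)** (mixed-binary linear) The vector $t$ has $k$ components, each real or binary. Each $g_j(t,a)$ is the minimum, over local variables, of an affine function of $t$ and these variables, subject to at most $L$ linear inequalities. At most $L$ local variables are binary, and the others are real. All coefficients may depend on $j$ and $a$ in any way. Here $w:=k(L+\ln J)$.

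**(F3)** (mixed-integer convex) The vector $t$ has $k$ components, of which $p$ range over $\mathbb Z$ and the others are real or binary. Each $g_j$ is the restriction of a jointly convex function of $(t,a)$, with no limit on the size of its description. Here $w:=k+p\ln(p+1)$.

Let $\rho$ be weakly continuous and let costs lie in $[0,1]$. We show that the best asymptotic uniform error at width $o(J)$ is half the largest violation of concavity of $\rho$ in the distribution (Theorem 3.5). Among convex deviations from the mean, only the variance has error zero (Corollary 3.6). If separable models may be solved repeatedly, the criterion becomes quasiconcavity. With it, a bounded number of models gives any fixed accuracy. Without it, some fixed accuracy requires exponentially many (Theorem 4.2).

For (3) with nonnegative costs we obtain the exact approximation thresholds (Theorems 3.8 and 4.3). Put

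$$\theta:=\frac{\sqrt{1+\alpha}-1}{\sqrt{1+\alpha}+1}. \tag{5}$$

| Method | Best factor | For $\alpha=1$ | Reached by |
|---|---|---|---|
| One formulation of width $o(J)$ | $1+\theta$ | $\approx1.172$ | one linking variable |
| $e^{o(J)}$ separable models | $1/(1-\theta^2)$ | $\approx1.030$ | $O(\varepsilon^{-2})$ expected-excess models, up to a factor $1+\varepsilon$ |

The second threshold persists for unrestricted algorithms. We construct programs whose separable models are all solvable in polynomial time, while any better factor for (3) is NP-hard to achieve.

It is well known that an infimum of expectations is concave in the distribution, see [21]. This settles the first question for identical blocks. It says nothing about unequal blocks, which do represent (3) at linear width (Remark 3.9). Delage, Kuhn and Wiesemann [5] related quasiconcavity to the usefulness of randomized decisions and observed that (3) lacks it. Linear optimization oracles were used for other risk objectives in [16], and an exponential oracle bound for exact nonlinear discrete optimization appears in [11]. The decomposition methods in [1] and [6] exploit convexity and binary first-stage decisions, respectively. Our lower bounds concern the worst case and do not exclude such methods.

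## 2 Prerequisites

Unless stated otherwise, costs lie in $[0,1]$. The lower bounds use equiprobable scenarios, while the positive results hold for arbitrary probabilities.

Let $\mathcal P$ be the set of probability measures on $[0,1]$ with the weak topology. It is compact and metrized by the Wasserstein distance $d_W$. We write $\|\nu-\nu'\|:=\sup_B|\nu(B)-\nu'(B)|$, so that $d_W(\nu,\nu')\le\|\nu-\nu'\|$. For $v\in[0,1]^J$ put $\hat\nu_v:=\frac1J\sum_j\delta_{v_j}$ and $\rho(v):=\rho(\hat\nu_v)$. Note that $d_W(\hat\nu_v,\hat\nu_{v'})\le\|v-v'\|_\infty$.

A *mixture* is a finite representation $\nu=\sum_i\lambda_i\nu_i$ with $\nu_i\in\mathcal P$, $\lambda_i>0$ and $\sum_i\lambda_i=1$. The *concavity defect* of $\rho:\mathcal P\to\mathbb R$ is

$$\Delta(\rho):=\sup\Big\{\sum_i\lambda_i\rho(\nu_i)-\rho(\nu)\ :\ \nu=\sum_i\lambda_i\nu_i \text{ is a mixture}\Big\}.$$

Thus $\rho$ is concave if and only if $\Delta(\rho)=0$. It is *quasiconcave* if $\rho(\nu)\ge\min_i\rho(\nu_i)$ for all mixtures. Both notions refer to mixing distributions, and are distinct from convexity in the random variable.

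The following facts are standard. Part (i) is maximal coupling. Part (ii) combines superadditivity of relative entropy with Pinsker's inequality [4], as in Marton's proof of the blowing-up lemma [15]. Part (iii) is the integrality of transportation polytopes [19].

**Proposition 2.1** *Let $A$ be a finite set, and let $\nu,P_1,\dots,P_J$ be probability measures on $A$.*

*(i) For each $j$ there is a Markov kernel $R_j$ with $\nu R_j=P_j$ and $\sum_a\nu(a)(1-R_j(a,a))=\|P_j-\nu\|$.*

*(ii) If the $P_j$ are the marginals of the product measure $\nu^J$ conditioned on a set $B$ with $\nu^J(B)\ge e^{-2\gamma^2J}$, $\gamma>0$, then $\frac1J\sum_j\|P_j-\nu\|\le\gamma$.*

*(iii) There is a random vector in $A^J$ with marginals $P_1,\dots,P_J$ in which every $a\in A$ always occurs either $\lfloor\sum_jP_j(a)\rfloor$ or $\lceil\sum_jP_j(a)\rceil$ times.*

In Section 4 we need binary codes with efficient list decoding [9, 23].

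**Proposition 2.2** *Fix $\xi>0$. There are polynomial-time computable maps $E:\{0,1\}^r\to\{\pm1\}^n$, with $n\ge r$ polynomially bounded in $r$, and a polynomial-time algorithm which, given $y\in\{\pm1\}^n$, lists all $\omega$ with $\frac1n\sum_i y_iE(\omega)_i\ge\xi$.*

Replacing $E$ by $(E,-E)$ and decoding the two halves separately, we may assume that every codeword has equally many entries of each sign.

## 3 Structural Properties

Fix a mixture $\nu=\sum_i\lambda_i\nu_i$ supported on a finite set $A\subset[0,1]$, and let $0<\delta<1$. Put

$$S_i:=\{v\in A^J:\|\hat\nu_v-\nu_i\|\le\delta\},\qquad \gamma:=\frac\delta2\min_i\lambda_i,\qquad M(u):=\sum_i\lambda_i\min_{v\in S_i}u(v).$$

All our lower bounds rest on the next lemma. It says that a separable function can prefer only an exponentially small share of the samples of a mixture to the samples of its components. No bound on the function is required.

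**Lemma 3.1** *Let $J\ge|A|/\delta$, and let $u$ be separable on $A^J$.*

*(i) If probability measures $P_j$ on $A$ satisfy $\frac1J\sum_j\|P_j-\nu\|\le\gamma$, then $M(u)\le\sum_j\int u_j\,dP_j$.*

*(ii) It holds that $\nu^J\{v:u(v)<M(u)\}\le e^{-2\gamma^2J}$.*

**Proof:** (i) Take the kernels $R_j$ of Proposition 2.1(i) and put $P_j^i:=\nu_iR_j$. Then $\sum_i\lambda_iP^i_j=P_j$. Since $\lambda_i\nu_i\le\nu$,

$$\|P^i_j-\nu_i\|\le\sum_a\nu_i(a)(1-R_j(a,a))\le\|P_j-\nu\|/\lambda_i .$$

Hence $\frac1J\sum_jP_j^i$ is within $\delta/2$ of $\nu_i$.

Proposition 2.1(iii) yields a random vector $V^i$ with marginals $P^i_j$ whose empirical distribution is always within $|A|/(2J)\le\delta/2$ of $\frac1J\sum_jP^i_j$. So $V^i$ takes its values in $S_i$, and

$$\min_{S_i}u\le\mathbb Eu(V^i)=\sum_j\int u_j\,dP^i_j .$$

Multiply by $\lambda_i$ and sum over $i$.

(ii) Suppose that $B:=\{u<M(u)\}$ has larger measure, and let $P$ be $\nu^J$ conditioned on $B$. By Proposition 2.1(ii), part (i) applies to the marginals of $P$. This gives $M(u)\le\int u\,dP<M(u)$, a contradiction. $\square$

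We next show that a formulation of width $w$ behaves like a minimum of $e^{O(w)}$ separable functions. For type (F3) this needs a covering lemma that does not depend on the ranges of the variables. Its proof combines a volume argument going back to [22] with residue classes, as used in [13]. A different reduction of integer variables to few cases is given in [3].

**Lemma 3.2** *Let $\mathcal T\subseteq\mathbb R^k$ be as in (F3), let $Y\subset\mathcal T$ be finite, and let $0<\delta<1$. There is a set $N\subset\mathcal T$ with $|N|\le(3p/\delta)^p(16/\delta)^k$ that meets $(1-\delta)t+\delta\operatorname{conv}Y$ for every $t\in Y$. For $p=0$ the first factor is $1$.*

**Proof:** Put $\varepsilon:=\delta/2$ and $n:=\max\{1,\lceil p/\varepsilon\rceil\}$. Split $Y$ according to the values of the binary components and the residues modulo $n$ of the $p$ integer components. There are at most $2^k(3p/\delta)^p$ classes, so it suffices to find $(8/\delta)^k$ points for each class. Let $H$ be the convex hull of a class and $d$ its dimension. The case $d=0$ is trivial. Otherwise, measure volumes in the affine hull of $H$.

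By Fubini's theorem, $\int_H\operatorname{vol}(H\cap(2o-H))\,do=2^{-d}(\operatorname{vol}H)^2$. Taking a suitable $o\in H$ as the origin for the moment, we obtain $\operatorname{vol}C\ge2^{-d}\operatorname{vol}H$ for $C:=H\cap(-H)$.

Choose a maximal set $N_0\subset(1-\varepsilon)H$ for which the sets $s_0+\frac\varepsilon2C$, $s_0\in N_0$, are disjoint. These sets lie in $H$, so $|N_0|\le(4/\varepsilon)^d\le(8/\delta)^k$. By maximality, every $t\in H$ has some $s_0\in N_0$ with

$$s_0\in(1-\varepsilon)t+\varepsilon C\subseteq(1-\varepsilon)t+\varepsilon H.$$

The outer inclusion does not depend on the choice of origin.

It remains to restore integrality. Let $\Pi$ be the projection onto the $p$ integer components. Choose $t_0,\dots,t_e$ in the class, $e\le p$, whose projections form an affine basis for $\Pi H$. Write $\Pi(s_0-t_0)=\sum_{i=1}^e b_i\Pi(t_i-t_0)$. Pick $r_i\in[0,1/n)$ with $(1-\varepsilon)b_i+r_i\in\frac1n\mathbb Z$, and replace $s_0$ by

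$$s:=(1-\varepsilon)s_0+\varepsilon t_0+\sum_ir_i(t_i-t_0).$$

Since $\sum_ir_i\le\varepsilon$, we have $s\in(1-\varepsilon)s_0+\varepsilon H\subseteq H$. In particular, $s$ has the binary components of the class. Since $\Pi(t_i-t_0)\in n\mathbb Z^p$, the vector $\Pi s$ is integral. Thus $s\in\mathcal T$.

Finally, if $s_0\in(1-\varepsilon)t+\varepsilon H$, then $s$ is a convex combination of points of $H$ in which $t$ has weight at least $(1-\varepsilon)^2\ge1-\delta$. $\square$

**Lemma 3.3** *There is a constant $K\ge1$, depending only on $|A|$ and $\delta$, with the following property. Let $J\ge2$, and let $G$ be a formulation of width $w$ with $|G|\le\Gamma$ on $[0,1]^J$. Then there is a family $\mathcal U$ of at most $e^{Kw}$ separable functions on $A^J$ such that, for all $v\in A^J$,*

$$\inf\{G(v'):v'\in[0,1]^J,\ \|v'-v\|_\infty\le\delta\}\ \le\ \min_{u\in\mathcal U}u(v)\ \le\ G(v)+(2\Gamma+1)\delta. \tag{6}$$

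**Proof:** *Type (F1).* Take the functions $\sum_jg_j(t,\cdot)$, $t\in\mathcal T$.

*Type (F2).* Fix the binary components of $t$, and let $k'$ real components remain. For each $j$, each $a\in A$ and each of the at most $2^L$ values of the local binaries, the block is a polyhedral convex function on $\mathbb R^{k'}$, possibly identically $+\infty$.

Its epigraph is the projection of a polyhedron with at most $L+1$ inequalities. The extreme rays of the projection cone have distinct supports, so at most $2^{L+1}$ inequalities describe the epigraph. Each of them either bounds the domain or defines an affine piece.

Collect all hyperplanes that bound one of these domains or on which two distinct pieces of one function agree. There are at most $h:=|A|J2^{3L+2}$ of them. Add the $k'$ coordinate hyperplanes. The resulting arrangement has pointed cells and at most $\binom{h+k'}{k'}\le(h+1)^{k'}$ vertices.

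For given $v\in A^J$, choose all binary variables optimally. The sum of the blocks is then polyhedral, with finite minimum $G(v)$. It is finite and affine on the closure of the relatively open cell containing a minimizer. Hence it is also minimized at a vertex of the arrangement. So at most $(h+1)^k$ points $t$ suffice to compute $G$ on all of $A^J$, and we proceed as for (F1).

*Type (F3).* For $v\in A^J$ choose $t_v\in\mathcal T$ with $\sum_jg_j(t_v,v_j)\le G(v)+\delta$. Apply Lemma 3.2 to $Y:=\{t_v:v\in A^J\}$. For each $v$ we obtain a point

$$s=(1-\delta)t_v+\delta\sum_{\bar v\in A^J}\kappa_{\bar v}t_{\bar v}\in N$$

with convex weights $\kappa_{\bar v}$. Put $v':=(1-\delta)v+\delta\sum_{\bar v}\kappa_{\bar v}\bar v$. Then $\|v'-v\|_\infty\le\delta$, and joint convexity gives

$$\sum_jg_j(s,v'_j)\le(1-\delta)(G(v)+\delta)+\delta(\Gamma+\delta)\le G(v)+(2\Gamma+1)\delta. \tag{7}$$

For each $s\in N$ that arises in this way, let $\mathcal U$ contain the separable function with

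$$u_j(a):=\inf\{g_j(s,a'):a'\in[0,1],\ |a'-a|\le\delta\}.$$

By (7), each $g_j(s,\cdot)$ is finite somewhere. Since the sum of the blocks is at least $-\Gamma$, each $g_j(s,\cdot)$ is bounded below, so $u_j>-\infty$. The left inequality in (6) follows from (4), and the right one from (7). The bound on $|N|$ is at most $e^{Kw}$ for a suitable $K$. $\square$

**Proposition 3.4** *Let $\rho:\mathcal P\to\mathbb R$ be lower semicontinuous, let $\nu=\sum_i\lambda_i\nu_i$ be a finitely supported mixture, and let $\varepsilon,\Gamma>0$. There is $c_0>0$ such that the following holds for all large $J$. If $G$ has width at most $c_0J$ and satisfies $\rho\le G$ and $|G|\le\Gamma$ on $[0,1]^J$, then*

$$\nu^J\Big\{v: G(v)<\sum_i\lambda_i\rho(\nu_i)-\varepsilon\Big\}\le e^{-c_0J}.$$

**Proof:** Choose $\delta$ so small that $(2\Gamma+1)\delta\le\varepsilon/2$, and that $\rho(\nu')\ge\rho(\nu_i)-\varepsilon/2$ whenever $d_W(\nu',\nu_i)\le2\delta$. Take $\mathcal U$ from Lemma 3.3.

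By the left inequality in (6), every $u\in\mathcal U$ has $M(u)\ge\sum_i\lambda_i\rho(\nu_i)-\varepsilon/2$. By the right inequality, every $v$ in the displayed event has $u(v)<M(u)$ for some $u\in\mathcal U$. Lemma 3.1(ii) bounds the probability of this by $e^{Kw-2\gamma^2J}$. Take $c_0:=\gamma^2/K$. $\square$

We can now answer the first question. As usual, $\rho$ is called consistent with second degree stochastic dominance if $\rho(\nu)\le\rho(\nu')$ whenever $\int h\,d\nu\le\int h\,d\nu'$ for all nondecreasing convex $h$.

**Theorem 3.5** *Let $\rho:\mathcal P\to\mathbb R$ be continuous, $\Delta:=\Delta(\rho)$, and $\varepsilon>0$.*

*(i) There is $c_0>0$ such that, for all large $J$, every formulation $G$ of type (F1), (F2) or (F3) and width at most $c_0J$ satisfies*

$$\sup_{v\in[0,1]^J}|G(v)-\rho(v)|\ge\Delta/2-\varepsilon.$$

*(ii) There are finitely many continuous piecewise linear functions $h_1,\dots,h_n$ with*

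$$\rho(\nu)\le\min_l\int h_l\,d\nu\le\rho(\nu)+\Delta+\varepsilon\qquad\text{for all }\nu\in\mathcal P.$$

*Hence $\min_l\sum_j\pi_jh_l(v_j)-\Delta/2$ is a formulation of width $\ln n$ with error at most $\Delta/2+\varepsilon$, for every $J$. If $\rho$ is consistent with second degree stochastic dominance, the $h_l$ can be taken nondecreasing and convex.*

*In particular, $\rho$ has arbitrarily accurate formulations of width $o(J)$ if and only if it is concave.*

**Proof:** (i) Let $e$ denote the supremum. We may assume $e\le\Delta/2$. Then $G+e$ is a formulation of the same width, it majorizes $\rho$, and it is bounded by $\Gamma:=1+\max|\rho|+\Delta$.

By continuity there is a finitely supported mixture with $\sum_i\lambda_i\rho(\nu_i)-\rho(\nu)\ge\Delta-\varepsilon/2$. By Proposition 3.4 and the law of large numbers, for large $J$ some $v$ satisfies both

$$G(v)+e\ge\sum_i\lambda_i\rho(\nu_i)-\varepsilon/2\qquad\text{and}\qquad\rho(v)\le\rho(\nu)+\varepsilon.$$

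Thus $2e\ge G(v)+e-\rho(v)\ge\Delta-2\varepsilon$.

(ii) The closed convex hull of the graph of $\rho$ lies in the closed set $\{(\nu',y):\nu'\in\mathcal P,\ y\le\rho(\nu')+\Delta\}$. For fixed $\nu$, separate the point $(\nu,\rho(\nu)+\Delta+\varepsilon/2)$ strictly from this hull. The separating hyperplane is not vertical, because $(\nu,\rho(\nu))$ belongs to the hull. We obtain a continuous $h$ with

$$\rho(\nu')\le\int h\,d\nu'\ \text{ for all }\nu',\qquad \int h\,d\nu<\rho(\nu)+\Delta+\varepsilon/2.$$

Replace $h$ by a piecewise linear function between $h$ and $h+\varepsilon/2$. As $\nu$ varies, the open sets $\{\nu':\int h\,d\nu'<\rho(\nu')+\Delta+\varepsilon\}$ cover $\mathcal P$. A finite subcover provides $h_1,\dots,h_n$.

If $\rho$ is consistent, replace each $h$ by

$$\bar h(a):=\min\Big\{\int h\,d\kappa:\ \kappa\in\mathcal P\text{ has mean at least }a\Big\}.$$

This function is nondecreasing, convex, piecewise linear and at most $h$. Given a finitely supported $\nu'$, replace each atom $a$ by a minimizing $\kappa$ to obtain $\nu''$. Jensen's inequality and consistency give $\rho(\nu')\le\rho(\nu'')\le\int h\,d\nu''=\int\bar h\,d\nu'$. By continuity this extends to all $\nu'$. $\square$

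**Corollary 3.6** *Let $\varphi:\mathbb R\to\mathbb R$ be convex. The functional $\rho(Z)=\mathbb EZ+\mathbb E\varphi(Z-\mathbb EZ)$ has arbitrarily accurate formulations of width $o(J)$ if and only if $\varphi$ is a polynomial of degree at most two on $[-1,1]$.*

**Proof:** The variance $\min_\eta\mathbb E(Z-\eta)^2$ is concave in the distribution, which gives sufficiency.

Conversely, let $\rho$ be concave. Take points of differentiability $y_1<y_2<y_3$ of $\varphi$ with $y_1<0<y_3$ and $y_3-y_1\le1$. Put $m:=-y_1$, and consider the triangle of distributions on the three points $m+y_i$. Those with mean $m$ form a segment through its interior. On this segment $\rho$ is affine, and $\rho$ is differentiable at its points. By concavity, the gradient is the same at all relative interior points of the segment.

Up to an additive constant, the gradient at $\nu$ is the function

$$a\mapsto a+\varphi(a-m)-a\int\varphi'(a'-m)\,\nu(da').$$

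So the last integral is constant on the segment, which means that the three points $(y_i,\varphi'(y_i))$ are collinear. Varying $y_2$ shows that $\varphi$ is quadratic on $(y_1,y_3)$. These intervals all contain $0$, and they cover $(-1,1)$. $\square$

We turn to the exact constant for (3). With $\beta:=(1-\theta)/2$, definition (5) gives

$$\alpha\beta^2=\theta,\qquad 1+\alpha\beta=\sqrt{1+\alpha}=\frac{1+\theta}{1-\theta},\qquad \theta(1+\alpha y)-\alpha y(1-y)=\alpha(y-\beta)^2\quad(y\in\mathbb R). \tag{8}$$

For an integrable $Z\ge0$ and a target $\eta\ge0$ we write

$$m:=\mathbb EZ,\qquad D:=\mathbb E(Z-m)_+=\mathbb E(m-Z)_+,\qquad e^+:=\mathbb E(Z-\eta)_+,\qquad e^-:=\mathbb E(\eta-Z)_+ .$$

Then $m=\eta+e^+-e^-$ and $e^-\le\eta$.

**Lemma 3.7** *If $\eta\le m$, then $D\le e^+$. If $\eta>m$, then $D\le me^-/\eta$. If $Z$ takes no values in $(0,m)$, then $\rho_\alpha(Z)=m\,(1+\alpha\,\mathbb P\{Z=0\})$.*

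**Proof:** The first claim holds because $(Z-m)_+\le(Z-\eta)_+$. The second follows from $(m-Z)_+\le(m-\frac m\eta Z)_+=\frac m\eta(\eta-Z)_+$. The third follows from $D=\mathbb E(m-Z)_+$. $\square$

The bound below is an expected-excess objective whose target has become a first-stage variable with a fixed price $\kappa$. Lower bounds of this form come from the known representation of the semideviation by quantile deviations [17, 18]. What is new is that one value of $\kappa$ is optimal among all formulations of sublinear width.

**Theorem 3.8** *Let $0<\alpha\le1$ and $\kappa:=\alpha(1+\theta)/4$.*

*(i) For every integrable $Z\ge0$, the quantity*

$$G^*(Z):=\min_{\eta\ge0}\big\{(1-\kappa)\mathbb EZ+\kappa\eta+\alpha\,\mathbb E(Z-\eta)_+\big\}$$

*satisfies $G^*(Z)\le\rho_\alpha(Z)\le(1+\theta)G^*(Z)$. It is a linear formulation with one real linking variable.*

*(ii) For every $1\le\Lambda<1+\theta$ there is $c_0>0$ such that, for all large $J$, no formulation $G$ of type (F1), (F2) or (F3) and width at most $c_0J$ satisfies $G\le\rho_\alpha\le\Lambda G$ on $[0,1]^J$.*

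**Proof:** (i) The choice $\eta=m$ gives $G^*\le\rho_\alpha$. By (8) we have $(1+\theta)\kappa=\theta(1+\alpha)$. Therefore $1+\theta$ times the expression in braces equals

$$m+\alpha e^++\theta(\eta+\alpha e^-).$$

We must show that this is at least $m+\alpha D$. For $\eta\le m$ this is immediate from Lemma 3.7. For $\eta>m$, put $y:=e^-/\eta\in[0,1]$. Lemma 3.7 and (8) give

$$\alpha D\le\alpha y(\eta+e^+-e^-)\le\alpha e^++\eta\,\alpha y(1-y)\le\alpha e^++\theta(\eta+\alpha e^-).$$

(ii) For a large integer $n$, let

$$\nu_1:=\beta\delta_0+(1-\beta)\delta_1,\qquad \nu_2:=(1-\tfrac1n)\delta_0+\tfrac1n\delta_{\beta n^2},\qquad \nu:=(1-\tfrac1n)\nu_1+\tfrac1n\nu_2.$$

The mean of $\nu$ is $1-(1-\beta)/n$, so the last part of Lemma 3.7 applies to all three measures. As $n\to\infty$, we get $\rho_\alpha(\nu)\to1+\alpha\beta$ and, by (8),

$$(1-\tfrac1n)\rho_\alpha(\nu_1)+\tfrac1n\rho_\alpha(\nu_2)\ \to\ (1-\beta)(1+\alpha\beta)+\beta(1+\alpha)=(1+\theta)(1+\alpha\beta).$$

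Since $\rho_\alpha$ is positively homogeneous, rescaling gives a finitely supported mixture in $\mathcal P$ with $\sum_i\lambda_i\rho_\alpha(\nu_i)>\Lambda\rho_\alpha(\nu)$.

If $G$ were as in (ii), the formulation $\Lambda G$ would lie between $\rho_\alpha$ and $\Lambda\rho_\alpha$. Proposition 3.4 and the law of large numbers would then yield $v$ with $\Lambda G(v)>\Lambda\rho_\alpha(v)$, a contradiction. $\square$

For comparison, the bound in [14, Lemma 4.1] with the wait-and-see target can lose a factor approaching $1+\alpha$. This happens when the attainable cost vectors are the unit vectors, since that target is then zero.

**Remark 3.9** Linear width does suffice. Let $t\in\mathbb R^J$, $t_0:=0$, and

$$g_j(t,a):=\frac1J\big((1-\alpha)a+\alpha\max\{a,t_J/J\}\big)\quad\text{if }a\le t_j-t_{j-1},$$

with $g_j:=+\infty$ otherwise. Then $G=\rho_\alpha$. Restricting the increments of $t$ to multiples of $\varepsilon$ in $[0,1+\varepsilon]$ causes an error of at most $\varepsilon$. So the order $J$ in Theorem 3.8(ii) is tight for (F1) and (F3), and tight up to a factor $\ln J$ for (F2).

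The discretized $t_j$ can also be packed as digits into one integer, which the blocks unpack with local integer variables. Hence the size of the blocks cannot be omitted from the width in (F2).

## 4 Algorithmic Issues

An algorithm need not rely on a single formulation. It may change targets and scenario weights, dualize coupling constraints, or branch on scenario costs. With targets and multipliers fixed, each of these steps leads to a separable model.

We therefore consider randomized algorithms that access the set $F\subset[0,1]^J$ of attainable cost vectors through an oracle. Given any separable $u$, the oracle returns a minimizer of $u$ over $F$. In the positive results we assume that the models being solved attain their minima.

The next proposition turns every violation of quasiconcavity into two hardness statements. The second one needs no oracle. It encodes satisfying assignments by a list-decodable code, a device used for another purpose in [10].

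**Proposition 4.1** *Let $\rho$ be continuous, and suppose that some mixture satisfies $\rho(\nu)<\rho_-<\rho_+<\min_i\rho(\nu_i)$.*

*(i) There is $c_0>0$ such that the following holds for all large $J$. For every algorithm making at most $e^{c_0J}$ calls, there are a finite set $F$ with $\min_F\rho\le\rho_-$ and an oracle for $F$ on which the algorithm finds a vector $v\in F$ with $\rho(v)<\rho_+$ with probability less than $1/2$.*

*(ii) From a Boolean formula $\psi$ one can construct in polynomial time an instance of (1)–(2), with costs in a fixed finite set $A\subset[0,1]$, that has two properties. Its optimal value is at most $\rho_-$ if $\psi$ is satisfiable, and at least $\rho_+$ otherwise. Given $\psi$, each of its separable models with rational values $u_j(a)$, $a\in A$, can be solved exactly in polynomial time.*

**Proof:** By continuity we may assume that the mixture has a finite support $A$, and that all points, masses and weights are rational. Choose a rational $\delta\in(0,1)$ such that $\rho\ge\rho_+$ within distance $\delta$ of each $\nu_i$, and $\rho\le\rho_-$ within distance $\delta$ of $\nu$. In the notation of Lemma 3.1, put $F_0:=\bigcup_iS_i$. Then

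$$\rho\ge\rho_+\ \text{ on }F_0,\qquad \min_{F_0}u\le M(u)\ \text{ for all separable }u. \tag{9}$$

(i) Draw $V$ from $\nu^J$ and let $F:=F_0\cup\{V\}$. The oracle returns a fixed minimizer of $u$ over $F_0$ unless $V$ is strictly better.

Fix the random choices of the algorithm and run it on $F_0$. Its queries and its output do not depend on $V$. By (9) and Lemma 3.1(ii), the run on $F$ differs from this run with probability at most $e^{c_0J-2\gamma^2J}$. The fixed output equals $V$ with probability at most $(\max_a\nu(a))^J$, and $\nu$ is not a point mass.

For $c_0:=\gamma^2$, the probability of finding $V$ therefore tends to zero. By (9), no other output is successful. On the other hand, $\rho(V)\le\rho_-$ with probability tending to one. Averaging over $V$ gives the claim.

(ii) *The cost vectors.* Choose a constant $b$ and a map $\chi:\{\pm1\}^b\to A$ such that the image $\nu'$ of the uniform distribution satisfies $\|\nu'-\nu\|\le\gamma/2$. Put $\xi:=\gamma2^{-b-2}/b$. Encode the truth assignments $\omega$ by the balanced code $E$ of Proposition 2.2, with length $n$.

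The scenarios are the tuples $j=(j_1,\dots,j_b)\in\{1,\dots,n\}^b$, so $J=n^b$. By adding dummy variables to $\psi$ we ensure $J\ge\max\{|A|/\delta,4/\gamma\}$. Define

$$v^\omega_j:=\chi\big(E(\omega)_{j_1},\dots,E(\omega)_{j_b}\big),\qquad F:=F_0\cup\{v^\omega:\omega\text{ satisfies }\psi\}.$$

Since the code is balanced, each $v^\omega$ has empirical distribution $\nu'$, so $\rho(v^\omega)\le\rho_-$. Together with (9), this gives the stated gap.

*The program.* A circuit of polynomial size checks, for inputs $v\in A^J$ and $\omega$, whether $v\in F_0$ or else $\omega$ satisfies $\psi$ and $v=v^\omega$. Writing its gates as linear inequalities in binary variables gives a set $X$ with a coordinate projection $T$ such that $TX=F$.

Take $c=0$ and the simple recourse function $\Phi(h)=\sum_i(-h_i)_+$. Let $z_j$ have entry $0$ in position $j$ and entries $1$ elsewhere. Then $f(x,z_j)=(Tx)_j$.

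*Solving separable models.* Let $u$ be given, normalized so that $\min_Au_j=0$ for every $j$. To minimize $u$ over $F_0$, enumerate the at most $(J+1)^{|A|}$ admissible empirical distributions and solve a transportation problem for each. It remains to compute a list containing every $\omega$ with

$$u(v^\omega)<\min_{F_0}u. \tag{10}$$

Put $e_j:=\int u_j\,d\nu'$. Let $H$ consist of the $\lfloor\gamma J/2\rfloor\ge\gamma J/4$ scenarios with the largest $e_j$, and put $\tau:=\min_{j\in H}e_j$. Apply Lemma 3.1(i), with $P_j$ a point mass at a zero of $u_j$ for $j\in H$ and $P_j=\nu'$ otherwise. With (9) this gives

$$\min_{F_0}u\le\sum_{j\notin H}e_j. \tag{11}$$

If $\tau=0$, the right side vanishes and no $\omega$ satisfies (10). Otherwise put $\tilde u_j:=(\tau/e_j)u_j$ for $j\in H$, and $\tilde u_j:=u_j$ for $j\notin H$. Define

$$d_j(\sigma):=\frac{\int\tilde u_j\,d\nu'-\tilde u_j(\chi(\sigma))}{2^b\tau},\qquad\sigma\in\{\pm1\}^b.$$

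Each $d_j$ has mean zero. Moreover $|d_j|\le1$, because $\tilde u_j\circ\chi$ is nonnegative with mean at most $\tau$.

Let $\omega$ satisfy (10), and write $E_i:=E(\omega)_i$. Since $\tilde u_j\le u_j$, inequalities (10) and (11) yield

$$\frac1J\sum_jd_j(E_{j_1},\dots,E_{j_b})\ \ge\ \frac{|H|\tau+\sum_{j\notin H}e_j-u(v^\omega)}{2^b\tau J}\ >\ \frac{|H|}{2^bJ}\ \ge\ b\xi .$$

Replace the arguments $E_{j_b},\dots,E_{j_1}$ by independent uniform signs, one at a time. The expected left side ends at zero, so one replacement, say in position $l$, lowers it by more than $\xi$.

By averaging, we can fix the indices $j_i$ and the arguments $\sigma_i$ for all $i\ne l$ so that

$$\frac1n\sum_{j_l=1}^nr_{j_l}E_{j_l}>\xi,\qquad\text{where}\quad r_{j_l}:=\tfrac12\big(d_j(\sigma)|_{\sigma_l=1}-d_j(\sigma)|_{\sigma_l=-1}\big)\in[-1,1].$$

For $\zeta\in[-1,1]$, let $y^\zeta_i:=1$ if $r_i>\zeta$, and $y^\zeta_i:=-1$ otherwise. The average of $y^\zeta$ over $\zeta$ is $r$. Hence one of the at most $n+1$ distinct vectors $y^\zeta$ satisfies $\frac1n\sum_iy_i^\zeta E_i>\xi$.

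There are at most $b(2n)^{b-1}$ choices of $l$ and of the fixed indices and signs, and they can be enumerated without knowing $\omega$. Decoding all the resulting vectors $y^\zeta$ produces the desired list in polynomial time. Keep the assignments in the list that satisfy $\psi$, and compare their vectors $v^\omega$ with the minimizer over $F_0$. The best of these minimizes $u$ over $F$. Evaluating the circuit gives a corresponding $x\in X$. $\square$

This answers the second question.

**Theorem 4.2** *Let $\rho:\mathcal P\to\mathbb R$ be continuous.*

*(i) If $\rho$ is quasiconcave, then for every $\varepsilon>0$ there are finitely many piecewise linear functions $h_1,\dots,h_n$ with the following property. For every instance of (1) with costs in $[0,1]$, and any minimizers $x_l$ of $\mathbb Eh_l(f(x,z))$ over $X$, one of $x_1,\dots,x_n$ is $\varepsilon$-optimal.*

*(ii) If $\rho$ is not quasiconcave, there is $\varepsilon>0$ such that finding an $\varepsilon$-optimal solution with probability at least $1/2$ requires $e^{\Omega(J)}$ oracle calls in the worst case. Moreover, approximating the optimal value within $\varepsilon$ is NP-hard on a family of instances whose separable models are solvable in polynomial time.*

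**Proof:** (i) For $\nu\in\mathcal P$, the set $C:=\{\nu':\rho(\nu')\ge\rho(\nu)+\varepsilon/2\}$ is compact and convex, and it does not contain $\nu$. Strict separation and uniform approximation give a piecewise linear $h$ with

$$\int h\,d\nu<b_\nu:=\inf_{\nu'\in C}\int h\,d\nu',$$

where $b_\nu=+\infty$ if $C$ is empty. The open sets

$$U_\nu:=\Big\{\nu':\int h\,d\nu'<b_\nu,\ \ \rho(\nu')>\rho(\nu)-\varepsilon/2\Big\}$$

cover $\mathcal P$. Let $h_1,\dots,h_n$ belong to a finite subcover.

Suppose that the cost distribution of $x\in X$ lies in the member $U_\nu$ with function $h_l$. Then $\mathbb Eh_l(f(x_l,z))<b_\nu$, so the cost distribution of $x_l$ lies outside $C$. Hence

$$\rho(f(x_l,z))<\rho(\nu)+\varepsilon/2<\rho(f(x,z))+\varepsilon.$$

(ii) Apply Proposition 4.1 and take $\varepsilon:=(\rho_+-\rho_-)/3$. $\square$

For the semideviation, the expected-excess models of [14] turn out to be as powerful in the worst case as all separable models together, provided both their target and their weight are varied.

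**Theorem 4.3** *Let $\rho=\rho_\alpha$ with $0<\alpha\le1$, and let all costs be nonnegative.*

*(i) For $0<\varepsilon\le1/4$, solving the expectation model and $O(\varepsilon^{-2})$ expected-excess models yields a solution of (1) within a factor $(1+6\varepsilon)/(1-\theta^2)$ of the optimum. No upper bound on the costs is needed.*

*(ii) Let $1\le\Lambda<1/(1-\theta^2)$. Achieving the factor $\Lambda$ with probability at least $1/2$ requires $e^{\Omega(J)}$ oracle calls in the worst case. Achieving it is NP-hard on a family of instances whose separable models are solvable in polynomial time.*

**Proof:** (i) Put $s:=\sqrt{1+\alpha}$. Then $\alpha<s<2$ and $(1+s)^2/(4s)=1/(1-\theta^2)$. For parameters $0<\eta\le r$ and a cost $Z\ge0$, let

$$y_1:=m/\eta,\qquad y_2:=(\eta+\alpha e^-)/r.$$

We claim that

$$sy_1+y_2\le s+1\quad\text{implies}\quad\rho_\alpha(Z)\le\frac r{1-\theta^2}. \tag{12}$$

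If $m<\eta$, Lemma 3.7 and the inequality of arithmetic and geometric means give

$$\rho_\alpha(Z)\le ry_1y_2\le r\,\frac{(sy_1+y_2)^2}{4s}\le r\,\frac{(1+s)^2}{4s}.$$

If $m\ge\eta$, we use Lemma 3.7 together with $\eta\le ry_2$ and $0\le s(y_1-1)\le1-y_2$:

$$\rho_\alpha(Z)\le m+\alpha e^+=s^2\eta(y_1-1)+ry_2\le ry_2(1+s-sy_2)\le r\,\frac{(1+s)^2}{4s}.$$

This proves (12).

Since $e^-=\eta-m+e^+$, minimizing $sy_1+y_2$ over $X$ is the expected-excess model with target $\eta$ and weight $\alpha\eta/(sr-\alpha\eta)>0$.

Let $x_0$ solve the expectation model, with value $m_0$. Its $\rho_\alpha$-value is at most $2m_0$, so $x_0$ is optimal if $m_0=0$. Otherwise, solve the above expected-excess model for all pairs $\eta\le r$ from the grid

$$\{m_0(1+\varepsilon)^i:i=0,1,\dots\}\cap[m_0,5m_0].$$

Return the best solution found, including $x_0$.

It suffices to compare this solution with feasible points whose mean $m^*$ and value $\rho^*$ satisfy $m_0\le m^*\le\rho^*\le2m_0$. Let $\eta$ be the largest grid point not exceeding $m^*$, and let $r$ be the smallest grid point not below $\rho^*/(1-2\varepsilon)$.

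At such a feasible point, $e^-\le D$ and thus $\eta+\alpha e^-\le\rho^*$. It follows that

$$sy_1+y_2\le s(1+\varepsilon)+1-2\varepsilon\le s+1.$$

The minimizer for $(\eta,r)$ therefore satisfies the hypothesis of (12). It remains to note that $r\le\frac{1+\varepsilon}{1-2\varepsilon}\rho^*\le(1+6\varepsilon)\rho^*$.

(ii) Put $a_1:=\beta-\theta/(1+\theta)$ and $a_2:=\theta(1-\theta)/(1+\theta)^2$. Both are positive, since $0<\theta\le3-2\sqrt2$. For large $n$, let

$$\nu_1:=\beta\delta_0+\Big(1-\beta-\frac{a_1}n\Big)\delta_1+\frac{a_1}n\delta_{n+1},\qquad \nu_2:=\Big(1-\frac{a_2}n\Big)\delta_1+\frac{a_2}n\delta_{n+1},$$

and $\nu:=\beta\nu_1+(1-\beta)\nu_2$. The means of $\nu_1,\nu_2,\nu$ are $1/(1+\theta)$, $1+a_2$ and $1$, respectively. Lemma 3.7 and (8) give

$$\rho_\alpha(\nu_1)=\frac{1+\alpha\beta}{1+\theta}=\frac1{1-\theta},\qquad \rho_\alpha(\nu)=1+\alpha\beta^2=1+\theta.$$

As $n\to\infty$,

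$$\rho_\alpha(\nu_2)=1+a_2+\alpha a_2\Big(1-\frac{a_2}n\Big)\ \to\ 1+(1+\alpha)a_2=\frac1{1-\theta}.$$

Hence $\min_i\rho_\alpha(\nu_i)/\rho_\alpha(\nu)$ tends to $1/(1-\theta^2)$. After rescaling to $[0,1]$, Proposition 4.1 applies with $\rho_+>\Lambda\rho_-$. $\square$

**Remark 4.4** The same constant is the largest possible gain from the randomized decisions studied in [5], for $\rho_\alpha$ with nonnegative costs. Given a mixture $\nu$ with positive mean, let $\eta$ be that mean and $r:=\rho_\alpha(\nu)$. Then $sy_1+y_2$ is affine in the distribution and equals $s+1$ at $\nu$. By (12), some component satisfies $\rho_\alpha(\nu_i)\le\rho_\alpha(\nu)/(1-\theta^2)$. The mixtures in the last proof show that this factor cannot be lowered.
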